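# Polyhedral Bases, Lipschitz Auxiliary Functions, and the Graph of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani showed that a polyhedral basis for general integer variables cannot consist of polynomials, and constructed one from absolute values. We ask how far from polynomial such a basis must be. Let $V$ be a finite set whose convex hull has dimension $n\ge1$. Let $r(V)$ be the least number of Lipschitz functions that must be adjoined to the coordinates for some polyhedral basis of $V$ to become polynomial. We prove that
$$\Delta-n\;\le\; r(V)\;\le\;\max\{1,\Delta-2\},$$
where $\Delta$ is the largest number of edges at a vertex of $\operatorname{conv}(V)$.

For the grid $\{0,\dots,k\}^n$, one function suffices for all $n$ and $k$. The boolean quadric polytope on $p$ variables needs exactly $2^p-1-p(p+1)/2$. For every $n$ divisible by four, we construct a polytope for which a topological obstruction forces $r(V)\ge\Delta-n+n/4$. Bounds that depend only on $n$ and $\Delta$ must leave a gap of order $n$ in the worst case.

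## 1. Introduction

A polyhedral basis, as defined by Tawarmalani [12], writes each point of a convex hull as a convex combination of points of the given sets. Linear combinations of the basis functions have convex and concave envelopes generated by those sets. The multilinear polynomials play this role for 0-1 variables. For general integer variables no polynomial basis exists [12, Corollary 2], and the substitute in [12, Example 2 and Corollary 3] uses $n(k-1)$ absolute values for $\{0,\dots,k\}^n$. We determine, for every finite set and to within an additive term at most the dimension, how many Lipschitz auxiliary functions are needed.

For the vertices of a polytope, a polyhedral basis is a system of generalized barycentric coordinates. Continuous coordinates go back to Kalman [9]. Rational coordinates for all polytopes are due to Warren [14], following Wachspress, and are used in [13] to build relaxation hierarchies. Their denominators vanish at non-simple vertices [2, Lemma 2.8]. The Lagrange polynomials used for discrete variables in [1] change sign between the nodes. The closest result is that of Baumbach and Winter [2, Theorem 1.2]: a polytope has polynomial coordinates if and only if it is affinely equivalent to a product of simplices. This decides when $r(V)=0$. We know of no earlier study of the larger values. Lower bounds of a related kind, for linear extended formulations, appear in [5, 8].

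Our upper bound is modelled on Forster's bound [6] for the number of generators of a module. Its topological ingredient is a form of the connectivity of matroid complexes [3]. The final example adapts Whitney's obstruction to immersions [10]. We count auxiliary functions only, and apart from Theorem 3 we do not bound the degrees of the polynomials.

## 2. Auxiliary Functions and Vertex Degrees

Throughout, $V\subset\mathbb R^n$ is finite and $P=\operatorname{conv}(V)$ has dimension $n\ge1$. We write $W$ for the vertex set of $P$ and $\Delta$ for the maximum degree of its graph. Faces are nonempty, and $G_x$ is the smallest face containing $x$. Put $\hat x=(1,x)$ and define
$$\beta:\mathbb R^V\to\mathbb R^{n+1},\qquad \beta\lambda=\sum_{v\in V}\lambda_v\hat v .$$
The unit vectors of $\mathbb R^V$ are denoted by $e_v$. For $S\subseteq V$, we identify $\mathbb R^S$ with the vectors supported on $S$.

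**Definition 1** ([12]). *A polyhedral basis of $V$ is a map $f:P\to\mathbb R^V$ such that $f(x)\ge0$ and $\beta f(x)=\hat x$ for all $x\in P$, and $f(v)=e_v$ for all $v\in V$.*

Every face $H$ is the zero set in $P$ of an affine function that is nonnegative on $P$. Consequently,
$$x\in H,\quad \beta\lambda=\hat x,\quad \lambda_v\ge0\ \text{ for all } v\notin H\qquad\Longrightarrow\qquad \lambda\in\mathbb R^{V\cap H}. \tag{1}$$
In particular, the condition $f(v)=e_v$ is automatic at a vertex.

**Definition 2.** *The number $r(V)$ is the least $r$ for which there are Lipschitz functions $h_1,\dots,h_r:P\to\mathbb R$ and a polyhedral basis of $V$ whose components lie in the algebra $\mathbb R[x,h_1,\dots,h_r]$.*

Some regularity of the $h_j$ has to be imposed. Otherwise a single function, the index of a simplex containing $x$ in a fixed triangulation, would always suffice by interpolation. Lipschitz functions include those built from polynomials by absolute values, maxima, norms and division by nonvanishing functions.

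The hat functions of a triangulation with vertex set $V$ form a piecewise linear polyhedral basis $f$. Choose a linear map $C$ such that $(\beta,C)$ is an isomorphism, and take $h=Cf$. Then $f$ is affine in $(x,h)$, so
$$r(V)\le |V|-n-1. \tag{2}$$

Our lower bounds hold in a more general setting than Definition 2.

**Lemma 1.** *Let $f=F\circ z$ be a polyhedral basis, where $z:P\to\mathbb R^m$ is Lipschitz and $F$ is continuously differentiable near $z(P)$. Let $H$ be a face, $x\in H$, and $u$ a vector parallel to $\operatorname{aff}(H)$. Then the image of $DF(z(x))$ contains a vector $d\in\mathbb R^{V\cap H}$ with $\beta d=(0,u)$.*

*Proof.* The vectors $u$ for which the conclusion holds form a linear space, so we may assume $x+u\in H$. The quotients $(z(x+tu)-z(x))/t$ are bounded. Along some sequence $t\downarrow0$ they converge to a vector $\zeta$. Along the same sequence, $(f(x+tu)-f(x))/t$ converges to $d=DF(z(x))\zeta$. Each of these quotients lies in $\mathbb R^{V\cap H}$ by (1), and $\beta$ maps it to $(0,u)$. ∎

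**Theorem 1.** *Under the hypotheses of Lemma 1, $m\ge\Delta$. In particular, $r(V)\ge\Delta-n$.*

*Proof.* Let $v$ be a vertex with neighbors $w_1,\dots,w_\Delta$. Lemma 1 gives vectors $d_j$ in the image of $DF(z(v))$, supported on the edge $[v,w_j]$, with $\beta d_j=(0,w_j-v)$. No $d_j$ is a multiple of $e_v$, and distinct edges at $v$ meet only in $v$. Thus each $d_j$ has a nonzero coordinate at which all the others vanish, and the $d_j$ are linearly independent. For the last statement, take $z=(x,h)$. ∎

It follows that any formula for a polyhedral basis built from continuously differentiable operations, absolute values, maxima and norms uses the last three at least $\Delta-n$ times in total. To see this, take their outputs as the functions $h_j$.

**Corollary 1.** *If $V$ is the vertex set of the boolean quadric polytope on $p$ variables, then $r(V)=2^p-1-p(p+1)/2$.*

*Proof.* The polytope has dimension $p(p+1)/2$, and its $2^p$ vertices are pairwise adjacent [11]. Theorem 1 therefore matches (2). ∎

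This is the number of multilinear monomials of degree at least three. No choice of Lipschitz auxiliary variables saves even one variable over the full multilinear lifting.

*Example 1.* In [12, Section 4], hyperplane rounding [7] is interpreted as a polyhedral basis over a subset $X$ of the boolean quadric polytope. This subset contains every edge. Indeed, let $b,b'$ be binary points, and let $u,u'$ be unit vectors at angle $\pi t$, with $u$ the reference vector. Assign to variable $i$ the vector $(2b_i-1)u$ if $b_i=b_i'$, and $(2b_i-1)u'$ otherwise. The rounding returns $b'$ with probability $t$ and $b$ otherwise. The proof of Theorem 1 uses only the edges at one vertex, so the lower bound of Corollary 1 also holds for every basis over $X$.

## 3. General Integer Variables

For a finite set $T\subset\mathbb R$ with $V\subseteq T^n$, define
$$\kappa_T(x)=\sum_{i=1}^n\sum_{a\in T}|x_i-a| .$$
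For $v\in V$, and with $\operatorname{sgn}(0)=0$, put
$$\rho_v(x)=\kappa_T(x)-\sum_{i=1}^n\sum_{a\in T}\operatorname{sgn}(v_i-a)\,(x_i-a).$$
A term-by-term comparison shows that
$$\rho_v\in\mathbb R[x,\kappa_T],\qquad \rho_v(v)=0,\qquad \rho_v(x)\ge\|x-v\|_1. \tag{3}$$
The single function $\kappa_T$ takes care of all the points of $V$ that are not vertices.

**Lemma 2.** *Let $\mathcal A$ be an algebra of Lipschitz functions on $P$ that contains $\mathbb R[x,\kappa_T]$. If $W$ has a polyhedral basis with components in $\mathcal A$, then so does $V$.*

*Proof.* We add one point at a time. Let $g$ be such a basis of $V'$, where $W\subseteq V'\subset V$, and let $v\in V\setminus V'$. The support $S$ of $g(v)$ has at least two elements. For $u\in S$, the function $\gamma_u=g_u/g_u(v)$ is nonnegative, Lipschitz and equal to $1$ at $v$. By (3), there is an $L>0$ with $\gamma_u\le\exp(L\rho_v)$ for all $u\in S$.

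Choose $R>\max_P\rho_v$ and an integer $K\ge RL|S|$, and put
$$\varphi=(1-\rho_v/R)^K\prod_{u\in S}\gamma_u .$$
The first factor is at most $\exp(-L|S|\rho_v)$, so $0\le\varphi\le\gamma_u$ for every $u\in S$. Moreover $\varphi(v)=1$, and $\varphi$ vanishes on $V'$ because $|S|\ge2$. Hence $g+\varphi\,(e_v-g(v))$ is a polyhedral basis of $V'\cup\{v\}$. ∎

We call a function *piecewise polynomial* if there are finitely many polynomials such that at each point it agrees with one of them. A reciprocal can be merged with such a function at no cost.

**Lemma 3.** *Let $\mathcal A\supseteq\mathbb R[x]$ be an algebra of functions on $P$, let $q\in\mathcal A$ be positive, and let $y$ be piecewise polynomial. Then $\mathcal A[y+1/q]$ contains both $y$ and $1/q$.*

*Proof.* Put $h=y+1/q$, and let $p_1,\dots,p_J$ be the pieces of $y$. Then $\prod_j\bigl(1-q(h-p_j)\bigr)=0$ on $P$. Expanding gives $1=qa$ with $a\in\mathcal A[h]$. Thus $1/q=a$ and $y=h-a$. ∎

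**Theorem 2.** *If $P$ is simple, then $r(V)\le1$. In this case $r(V)=1$, unless $V=W$ and $P$ is affinely equivalent to a product of simplices, when $r(V)=0$.*

*Proof.* Let $\ell_E\ge0$ be the inequality defining the facet $E$. For a simple polytope there are constants $c_w>0$ such that the polynomials $p_w=c_w\prod_{E\not\ni w}\ell_E$ satisfy $\sum_{w\in W}p_w(x)(w-x)=0$ [15]. Their sum $q$ is positive on $P$, since $p_w(x)>0$ whenever $w\in G_x$. Thus $(p_w/q)_{w\in W}$ is a polyhedral basis of $W$. By Lemmas 3 and 2, the single function $\kappa_T+1/q$ suffices for $V$.

Suppose that $v\in V$ is not a vertex. Then $v$ is interior to a segment in $P$, and every basis function has an extremum at $v$. If the basis were polynomial, the derivative of $\beta f(x)=\hat x$ along the segment would vanish at $v$, which is absurd. This is [12, Corollary 2]. When $V=W$, the criterion for $r(V)=0$ is the theorem of Baumbach and Winter quoted above. ∎

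For a grid the construction can be made explicit.

**Theorem 3.** *Let $k\ge2$, $T=\{0,\dots,k\}$ and $V=T^n$. Then $r(V)=1$, and $V$ has a polyhedral basis consisting of polynomials of degree $O(nk^3)$ in $x$ and $\kappa_T(x)$.*

*Proof.* The value of $r(V)$ is given by Theorem 2. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials with nodes $T$, and put $\omega_j(t)=\ell_j(t)^2\exp(-6k|t-j|)$. We claim that, for $0\le t\le k$,
$$\sum_j j\,\omega_j(t)\le t,\qquad \sum_j (k-j)\,\omega_j(t)\le k-t. \tag{4}$$
By symmetry it is enough to prove the first inequality. Let $i$ be an integer nearest to $t$, and let $\delta=|t-i|\le1/2$. Each of the $k$ factors $(t-a)/(j-a)$ of $\ell_j(t)$ has modulus at most $\exp|t-j|$. When $j\ne i$, the factor with $a=i$ has modulus at most $\delta$. Therefore
$$\omega_i(t)\le\exp(-4\delta)\le1-\tfrac32\delta,\qquad \sum_{j\ne i}j\,\omega_j(t)\le k^2\exp(-2k)\,\delta^2\le\tfrac12\delta .$$
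If $i=0$, the whole sum is at most $\delta/2\le t$. If $i\ge1$, it is at most $i-\delta\le t$. This proves (4).

Let $R=2nk(k+1)$, which bounds every $\rho_v$ on $P$, and put
$$\varphi_v=(1-\rho_v/R)^{6kR}\prod_{i=1}^n\ell_{v_i}(x_i)^2 .$$
This function equals $1$ at $v$ and vanishes at the other grid points. By (3), $0\le\varphi_v\le\prod_i\omega_{v_i}(x_i)$.

Let $g$ be the multilinear basis of the corners of $P$. Each of its components is a product of factors $x_i/k$ or $1-x_i/k$. Multiplying the corresponding inequalities (4) gives $\sum_v\varphi_v(x)g(v)\le g(x)$ componentwise. Hence
$$f=g+\sum_{v\in V}\varphi_v\,(e_v-g(v))$$
is nonnegative. It also satisfies $\beta f=\hat x$ and $f(v)=e_v$, and its degree is at most $6kR+2nk$. ∎

By [12, Corollary 1], every function on the grid therefore extends to a polynomial in $x$ and $\kappa_T$ whose convex and concave envelopes over the box are generated by grid points.

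## 4. Singular Faces and Sparse Multipliers

We now turn to polytopes that are not simple. The first step reduces the problem to a local one.

**Definition 3.** *A Lipschitz, piecewise polynomial map $y:P\to\mathbb R^s$ is locally sufficient if every point of $P$ has a neighborhood $U$ in $P$ and a vector $g\in\mathbb R[x,y]^W$ such that $g\ge0$ and $\beta g=\hat x$ on $U$.*

**Lemma 4.** *If there is a locally sufficient map $y:P\to\mathbb R^s$ with $s\ge1$, then $r(V)\le s+1$.*

*Proof.* By compactness there is a $\delta>0$ such that, for each $p\in P$, some vector $g^p$ as in Definition 3 is valid on $\{x\in P:\|x-p\|_\infty\le\delta\}$. Choose $T$ with $V\subseteq T^n$ and with consecutive elements at most $\delta$ apart. The closed bounded cells $B$ of the grid $T^n$ cover $P$.

On a cell $B$, the function $\kappa_T$ agrees with an affine function $a_B$. The difference $\kappa_T-a_B$ is a sum of terms $|x_i-a|\pm(x_i-a)$. It is nonnegative and vanishes exactly on $B$. Thus
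$$\psi_p=\prod_{B\not\ni p}(\kappa_T-a_B)$$
is nonnegative, is positive at $p$, and vanishes at every $x\in P$ with $\|x-p\|_\infty>\delta$.

Finitely many of the $\psi_p$ have a sum $q$ that is positive on $P$. The corresponding sum $\sum_p\psi_pg^p/q$ is a polyhedral basis of $W$. By Lemma 3, its components lie in
$$\mathbb R[x,\ \kappa_T,\ y_1+1/q,\ y_2,\dots,y_s].$$
Lemma 2 completes the proof. ∎

A *cover* of a face $G$ is a face $H\supset G$ with $\dim H=\dim G+1$. Let $c(G)$ be the number of covers. Modulo the span of $\{\hat x:x\in G\}$, the cone generated by $\{\hat x:x\in P\}$ is pointed and has dimension $n-\dim G$. Its extreme rays correspond bijectively to the covers of $G$ [16]. We call it the *transversal cone* of $G$. The *excess* of $G$ is
$$\varepsilon(G)=c(G)+\dim G-n\ge0,$$
and $G$ is *singular* if $\varepsilon(G)>0$. A vertex $v$ has excess $\deg(v)-n$. Pointed cones of dimension at most two are simplicial, so singular faces have dimension at most $n-3$.

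**Definition 4.** *A set $S\subseteq W$ is good for the face $G$ if every point of $P$ is an affine combination of $S$ in which the vertices outside $G$ have nonnegative coefficients.*

**Lemma 5.** *The good sets for $G$ are the spanning sets of a matroid $M_G$ on $W$ of rank $n+1+\varepsilon(G)$. If $G\subseteq G'$, every good set for $G$ is good for $G'$, and $\varepsilon(G')\le\varepsilon(G)\le\Delta-n$.*

*Proof.* We claim that $S$ is good if and only if $S\cap G$ affinely spans $G$ and $S$ meets $H\setminus G$ for every cover $H$. Necessity follows by applying (1) to the points of $G$ and to those of $H\setminus G$. Conversely, such an $S$ contains a generator of each extreme ray of the transversal cone. For $x\in P$, the vector $\hat x$ is therefore a nonnegative combination of the $\hat w$ with $w\in S\setminus G$, plus a linear combination of those with $w\in S\cap G$.

The sets $H\setminus G$ are pairwise disjoint. Let $M_G$ be the direct sum of the affine matroid of $W\cap G$, a uniform matroid of rank one on each $W\cap(H\setminus G)$, and loops on the remaining vertices. Its spanning sets are the good sets, and its rank is $\dim G+1+c(G)$.

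Monotonicity of goodness is immediate from Definition 4. Comparing ranks gives $\varepsilon(G')\le\varepsilon(G)$, and comparing $G$ with one of its vertices gives $\varepsilon(G)\le\Delta-n$. ∎

We need to choose small good sets that vary continuously along the singular faces. For a matroid $M$ on a finite set $E$ and an integer $j\ge0$, let
$$X_j(M)=\bigl\{\mu\in[0,1]^E:\ \{e:\mu_e=1\}\text{ spans }M,\ \ |\operatorname{supp}\mu|\le\operatorname{rank}M+j\bigr\}.$$
This is a union of faces of the cube. As usual, $(-1)$-connected means nonempty.

**Lemma 6.** *The space $X_j(M)$ is $(j-1)$-connected.*

*Proof.* We use induction on $|E|$. The claim is clear if $j=0$ or $E=\emptyset$. Otherwise fix $e\in E$. If $e$ is a coloop, then $\mu_e=1$ throughout and $X_j(M)\cong X_j(M/e)$. If $e$ is a loop, lowering $\mu_e$ to zero is a deformation retraction onto $X_j(M\setminus e)$.

In the remaining case, split $X_j(M)$ into the parts $\mu_e\le1/2$ and $\mu_e\ge1/2$. Moving $\mu_e$ to $0$ and to $1$ deformation retracts them onto $X_j(M\setminus e)$ and $X_j(M/e)$ respectively. Both parts are therefore $(j-1)$-connected. Their intersection is a copy of $X_{j-1}(M\setminus e)$, which is $(j-2)$-connected. A union of two $(j-1)$-connected complexes with $(j-2)$-connected intersection is $(j-1)$-connected [4, Section 10]. ∎

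**Lemma 7.** *Suppose that $P$ is not simple, and let*
$$s=\max\{\varepsilon(G)+\dim G:\ G\text{ singular}\}.$$
*Then there is a locally sufficient map $y:P\to\mathbb R^s$.*

*Proof.* Let $\Sigma$ be the union of the singular faces. By Lemma 5, every face of a singular face is singular.

*Step 1: choosing the supports.* For singular $G$, put $X_G=X_{s-\varepsilon(G)}(M_G)$. The bound on the size of the support is $n+1+s$ for every $G$. Hence $X_{G'}\subseteq X_G$ when $G'\subseteq G$. By Lemma 6, $X_G$ is $(\dim G-1)$-connected, so every continuous map from the relative boundary of $G$ into $X_G$ extends over $G$. Induction on dimension gives a continuous map $\mu:\Sigma\to[0,1]^W$ with $\mu(G)\subseteq X_G$ for all singular $G$.

*Step 2: choosing the multipliers.* For $p\in\Sigma$, the set $S_p=\{w:\mu_w(p)=1\}$ is good for $G_p$. Represent each vertex of $P$ as in Definition 4, and interpolate over a triangulation with vertex set $W$. This gives a continuous piecewise linear map $\lambda^p:P\to\mathbb R^{S_p}$ with $\beta\lambda^p=\hat x$ and with $\lambda^p_w\ge0$ for $w\notin G_p$.

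Choose an open neighborhood $U_p$ of $p$ in $P$ that misses every face not containing $p$, and such that $\mu_w>0$ on $U_p\cap\Sigma$ for all $w\in S_p$. Then
$$x\in U_p\cap\Sigma\qquad\Longrightarrow\qquad G_p\subseteq G_x\quad\text{and}\quad S_p\subseteq\operatorname{supp}\mu(x). \tag{5}$$

The sets $U_p$ and $P\setminus\Sigma$ form an open cover of $P$. To the last set assign any continuous piecewise linear polyhedral basis of $W$. Combine these maps by a finite piecewise linear partition of unity whose closed supports lie in the respective open sets. The result is a Lipschitz, piecewise polynomial map $\lambda:P\to\mathbb R^W$ with $\beta\lambda=\hat x$.

Near a point $x_0\in\Sigma$, only maps $\lambda^p$ with $x_0\in U_p$ contribute to $\lambda$. By (5), on a neighborhood of $x_0$,
$$\lambda\in\mathbb R^{\operatorname{supp}\mu(x_0)}\qquad\text{and}\qquad\lambda_w\ge0\ \text{ for } w\notin G_{x_0}. \tag{6}$$

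*Step 3: compression.* If $S\subseteq W$ affinely spans $\mathbb R^n$ and $|S|\le n+1+s$, then $\mathbb R^S\cap\ker\beta$ has dimension at most $s$. A generic linear map $C:\mathbb R^W\to\mathbb R^s$ is injective on each of these finitely many subspaces. Put $y=C\lambda$.

For $x_0\in\Sigma$, the set $S=\operatorname{supp}\mu(x_0)$ is of this kind, since it contains a good set. So $(\beta,C)$ is injective on $\mathbb R^S$. By (6), $\lambda$ is an affine function of $(x,y)$ near $x_0$.

*Step 4: restoring nonnegativity.* Let $x_0\in\Sigma$. Choose $\nu\ge0$ with $\beta\nu=\hat x_0$ and with support exactly $W\cap G_{x_0}$. Put
$$g=\lambda-\lambda(x_0)+\nu .$$
Then $\beta g=\hat x$. By (1) and (6), $\lambda(x_0)$ is supported on $G_{x_0}$. For $w\notin G_{x_0}$ we thus have $g_w=\lambda_w\ge0$ near $x_0$. For $w\in G_{x_0}$ we have $g_w(x_0)=\nu_w>0$. So $g\ge0$ near $x_0$, where it is affine in $(x,y)$.

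Finally, let $x_0\notin\Sigma$. By Lemma 5, $G_{x_0}$ has a good set with $n+1$ elements. The affine coordinates with respect to this set are affine functions of $x$, and those of the vertices outside $G_{x_0}$ are nonnegative on $P$. The same correction applies to them. ∎

**Theorem 4.** *For every finite set $V$ with $\dim P=n\ge1$,*
$$\Delta-n\le r(V)\le\max\{1,\Delta-2\}.$$
*If $P$ is not simple and $\sigma$ is the largest dimension of a singular face, then $r(V)\le\Delta-n+\sigma+1$.*

*Proof.* Theorem 1 gives the lower bound, and Theorem 2 covers simple $P$. Otherwise $1\le s\le\Delta-n+\sigma$ in Lemma 7. Apply Lemma 4 and use $\sigma\le n-3$. ∎

Since $\Delta\ge n$, the total number of variables $n+r(V)$ always lies between $\Delta$ and $2\Delta$, however large $V$ is. If only vertices can be singular, as in dimension three, then $r(V)$ equals $\Delta-n$ or $\Delta-n+1$.

*Example 2.* Let $V$ consist of the binary vectors of length $p$ with exactly $j$ ones, where $2\le j\le p-2$. Here $n=p-1$ and $\Delta=j(p-j)$. All two-dimensional faces are triangles and each edge lies in $p-2$ of them, so only vertices are singular. Hence $r(V)$ is $(j-1)(p-j-1)$ or one more, although $V$ has $\binom pj$ points.

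## 5. A Topological Obstruction

Theorem 1 examines a single vertex. We now show that the way in which singular faces fit together can force many more auxiliary functions.

Consider the seven points
$$v_j=\Bigl(\cos\tfrac{2\pi j}7,\ \sin\tfrac{2\pi j}7,\ \cos\tfrac{4\pi j}7,\ \sin\tfrac{4\pi j}7\Bigr),\qquad j\in\mathbb Z/7\mathbb Z .$$
The product $\prod_{l=-1}^{2}\sin\frac{\pi(j-i-l)}7$ is a trigonometric polynomial of degree two in $2\pi j/7$. It is therefore the value at $v_j$ of an affine function on $\mathbb R^4$. Let $A_i$ be this function, scaled so that $A_i(v_{i+3})=1$, and put
$$B_i=A_{i-1}-A_i+A_{i+1}.$$
With $\tau=2\cos(\pi/7)\in(1,2)$, their values are as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $A_i(v_{i+j})$ | 0 | 0 | 0 | 1 | $\tau$ | 1 | 0 |
| $B_i(v_{i+j})$ | 0 | 0 | 1 | $\tau-1$ | $2-\tau$ | $\tau-1$ | 1 |

The functions
$$(a,b,c,d)=(A_{i-2},A_{i-1},A_i,A_{i+1}) \tag{7}$$
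vanish at $v_i$. At $v_{i+1},v_{i+2},v_{i-2},v_{i-1}$ they take the linearly independent values $(1,0,0,0)$, $(\tau,1,0,0)$, $(0,0,1,\tau)$ and $(0,0,0,1)$. They are thus affine coordinates centered at $v_i$.

**Lemma 8.** *There is a four-dimensional polytope $Q$ of maximum degree five with the following property. Each segment $E_i=[v_i,v_{i+1}]$ is an edge of $Q$ and lies in four two-dimensional faces $H_1,\dots,H_4$. In the coordinates (7), the affine hull of $H_l$ is spanned by $(1,0,0,0)$ and $u_l$, where*
$$u_1=(0,1,1,0),\quad u_2=(0,0,0,1),\quad u_3=(0,1,0,0),\quad u_4=(0,0,1,1).$$
*All the functions $A_i$ are nonnegative on $Q$.*

*Proof.* Let $Q_0$ be defined by the fourteen inequalities $A_i\ge0$ and $B_i\ge0$. The sum of the $A_i$ equals $2+\tau$ at every $v_j$, and hence everywhere. So $Q_0$ is bounded.

By the table, $v_i\in Q_0$, and the constraints tight at $v_i$ are
$$a,b,c,d\ge0,\qquad a-b+c\ge0,\qquad b-c+d\ge0 .$$
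Considering the cases $b\ge c$ and $b\le c$ shows that this cone is generated by the five vectors in the relation
$$(1,0,0,0)+(0,1,1,0)+(0,0,0,1)=(1,1,0,0)+(0,0,1,1).$$
This is their only linear relation up to scaling, and each side has at least two terms. So all five are extreme, $v_i$ is a vertex of degree five, and the first ray gives the edge $E_i$. Modulo $(1,0,0,0)$, the other generators are $u_1,\dots,u_4$. Their only relation is $u_1+u_2=u_3+u_4$, so they too are all extreme. This gives the four faces.

It remains to control the degrees of the other vertices. A face of $Q_0$ that contains no $v_j$ is disjoint from $\operatorname{conv}\{v_j\}$. Choose a polytope $Q_1$ that contains $\operatorname{conv}\{v_j\}$ in its interior, misses all such faces, and has generic facet hyperplanes. Let $Q=Q_0\cap Q_1$. This changes nothing near the edges $E_i$.

A vertex of $Q$ lies in the relative interior of a face $G$ of $Q_0$ that contains some $v_j$. By genericity, it lies on exactly $\dim G$ facet hyperplanes of $Q_1$, and their equations are coordinates on $\operatorname{aff}(G)$. Its tangent cone is therefore the product of an orthant of dimension $\dim G$ and the transversal cone of $G$. Its degree is $4+\varepsilon(G)$, which is at most $4+\varepsilon(v_j)=5$ by Lemma 5 applied to $Q_0$. ∎

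**Theorem 5.** *For $k\ge1$, let $V$ be the vertex set of $Q^k$, so that $n=4k$ and $\Delta=5k$. Then*
$$2k\le r(V)\le2k+1 .$$
*In particular, $r(V)\ge\Delta-n+n/4$.*

*Proof.* The singular faces of $Q$ have excess one and dimension at most one. Lemma 7 gives a locally sufficient map for $Q$ with two components. Products of local bases are local bases, so $Q^k$ has a locally sufficient map with $2k$ components. Lemma 4 gives the upper bound.

For the lower bound, let $f=F\circ z$ be as in Lemma 1. We show that $m\ge6k$.

Put $g_i=\min(A_{i-1},A_i)$ on $Q$. In the coordinates (7), $g_i=\min(b,c)$ and $g_{i+1}=\min(c,d)$. Both vanish on $E_i$ and are affine on each of the four faces around it:
$$g_i=\begin{cases}c&\text{on }H_1,\\0&\text{on }H_2,H_3,H_4,\end{cases}\qquad\quad g_{i+1}=\begin{cases}c&\text{on }H_4,\\0&\text{on }H_1,H_2,H_3.\end{cases} \tag{8}$$
For an integer $i$ and $0\le\theta\le1$, define
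$$\gamma(i+\theta)=(1-\theta)v_i+\theta v_{i+1},\qquad \xi_{i+\theta}=(-1)^i\bigl((1-\theta)g_i-\theta g_{i+1}\bigr).$$
Both depend continuously on the real parameter. Since seven is odd,
$$\gamma(t+7)=\gamma(t),\qquad \xi_{t+7}=-\xi_t . \tag{9}$$

For $t\in\mathbb R^k$, put $x(t)=(\gamma(t_1),\dots,\gamma(t_k))$. Write the points of $V$ as $w=(w^1,\dots,w^k)$, and define $\Phi_t:\mathbb R^V\to\mathbb R^{4k}\times\mathbb R^k$ by
$$\Phi_t\lambda=\Bigl(\sum_w\lambda_w\,w,\ \Bigl(\sum_w\lambda_w\,\xi_{t_j}(w^j)\Bigr)_{j=1}^k\Bigr).$$

We claim that $N_t=\Phi_t\circ DF(z(x(t)))$ is surjective. By Lemma 1 applied to the face $Q^k$, its first block maps onto $\mathbb R^{4k}$. It is therefore enough to show that its image contains $(0,e_j)$ for each $j\le k$.

Fix $j$ and write $t_j=i+\theta$. For $l=1,\dots,4$, consider a face of $Q^k$ whose $j$th factor is $H_l$ and whose factor in each other position $j'$ is the edge $E_{\lfloor t_{j'}\rfloor}$. This face contains $x(t)$. Apply Lemma 1 to it with the direction $u_l$ in the $j$th factor, and call the resulting vector $\eta_l$. Put $\eta=\eta_1+\eta_2-\eta_3-\eta_4$.

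The first block of $\Phi_t\eta$ vanishes because $u_1+u_2=u_3+u_4$. For $j'\ne j$, the corresponding entry of the second block vanishes because $\xi_{t_{j'}}$ is zero on the chosen edge. The entries of $\eta_l$ sum to zero, so pairing $\eta_l$ with a function of $w^j$ that is affine on $H_l$ gives the derivative of that function in the direction $u_l$. By (8), pairing $\eta$ with $g_i$ gives $1$, and pairing it with $g_{i+1}$ gives $-1$. The $j$th entry is therefore $(-1)^i\bigl((1-\theta)+\theta\bigr)=\pm1$. This proves the claim.

The maps $N_t$ are continuous in $t$. By (9), adding seven to $t_j$ reverses the sign of the $j$th entry of the second block and changes nothing else. They therefore define a surjection of vector bundles over the torus $(\mathbb R/7\mathbb Z)^k$,
$$\underline{\mathbb R}^{m}\longrightarrow\underline{\mathbb R}^{4k}\oplus L_1\oplus\dots\oplus L_k .$$
Here the underlined bundles are trivial, and $L_j$ is the Möbius line bundle pulled back from the $j$th circle. The kernel $K$ is a bundle of rank $m-5k$.

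The mod 2 cohomology ring of the torus is $\mathbb F_2[\alpha_1,\dots,\alpha_k]/(\alpha_1^2,\dots,\alpha_k^2)$, where $\alpha_j$ is the first Stiefel–Whitney class of $L_j$. By the Whitney product formula [10, §4], the total Stiefel–Whitney class of $K$ is
$$\prod_j(1+\alpha_j)^{-1}=\prod_j(1+\alpha_j).$$
Its component in degree $k$ is $\alpha_1\cdots\alpha_k\ne0$. Stiefel–Whitney classes vanish above the rank, so $m-5k\ge k$. Taking $z=(x,h)$ gives $r(V)\ge2k$. ∎

*Example 3.* The four-dimensional cyclic polytope with six vertices has a complete graph, and by (2) one auxiliary function suffices for it. Its $k$th power also has $n=4k$ and $\Delta=5k$. Multiplying the bases of the factors and applying Theorem 1 gives $r(V)=k$ for this power, against $r(V)\ge2k$ for $Q^k$. Two polytopes with the same dimension and maximum degree can thus have values of $r$ that differ by at least $n/4$. The worst-case gap in Theorem 4 is therefore optimal up to a constant factor among bounds in terms of $n$ and $\Delta$. We do not know the best constant, which lies between $1/4$ and $1$.
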